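\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\est}{\hat{\mu}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\Main}{\textsc{CBwSalesAndVouchers}}
\newcommand{\Welcome}{\textsc{CBwWelcomeCoupons}}
\newcommand{\RandomSales}{\textsc{CBwRandomSales}}

\title{Incentivising Exploration for Contextual Bandits\\ when Users Can Wait for Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that pays its users to explore gives them a reason to wait for a payment. We study linear contextual bandits with adversarial contexts, in which each of $T$ users chooses when to buy within a window of $w$ rounds, and the platform sees her context only after she buys. We determine the optimal sum of regret and payments, and its dependence on the budget, up to factors polynomial in the number of arms, the dimension and $\log T$. It is $\sqrt{wT}$ for publicly posted payments and $\sqrt T+w$ for a platform that can recognise its users. A platform that cannot recognise them, but can hand out offers at random, achieves $w^{1/4}\sqrt T+w$ on every fixed sequence of contexts, and this is optimal. For this platform the budget has a threshold at about $w$: below it regret is linear, and just above it regret drops to $T/\sqrt w+w$. Our schemes work however users time their purchases, and our lower bounds hold in every equilibrium of a population of rational users.
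\end{abstract}

\section{Introduction}\label{sec:introduction}

Retail sites, travel platforms and delivery apps learn about their items from the purchases of their users. A user buys what looks best to her, so an item that is wrongly believed to be poor may never be tried by the people it would suit. Discounts are the usual remedy. However, many purchases can be moved by a few days, and a user who expects discounts can keep returning until she sees one. A discount meant for one informative user is then collected by a crowd that teaches the platform nothing.

Agrawal and Tulabandhula~\cite{at20} model exploration through payments as a principal-agent contextual bandit. The contexts are adversarial, and the platform must set its payments before it sees the current context. Their agents are myopic. They leave open how to design and analyse schemes for agents who anticipate payments, and they ask for lower bounds on the payments needed for a given regret. This paper gives schemes and matching lower bounds for agents who can wait.

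Earlier work on payments for exploration has each agent act in the round in which she arrives. The trade-off between reward and payments is characterised for discounted Bayesian bandits in~\cite{frazier14,han15}, and logarithmic bounds for stochastic bandits are given in~\cite{wang18}. In~\cite{chen18}, heterogeneous preferences reduce the payments that are needed, in line with the results on greedy play under diverse contexts in~\cite{bastani21,kannan18}. Payments in linear bandits are studied in~\cite{kannan17} for fairness, in~\cite{wang21} for users with better features than the platform, and in~\cite{scheid24} for an agent with unknown preferences. A separate line of work uses information in place of money~\cite{mansour15,ramalingam26}.

Waiting has been studied mainly in pricing. Patient buyers raise the regret of learning a price to order $T^{2/3}$~\cite{feldman16}. Optimal prices for customers who wait for a good enough deal are derived in~\cite{liu15}, and rationing is used against strategic delay in~\cite{liu08}. Users who wait for the reviews of others appear in the single-product Bayesian models of~\cite{papanastasiou17,frick24}. In stochastic bandits, a delay in feedback costs only an additive term~\cite{joulani13}. As we show, a delay chosen by anonymous users costs a multiplicative factor. To our knowledge, no earlier work bounds regret and payments for incentivised exploration when users choose the time of purchase.

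\textit{Main contributions:} First, we determine the optimal sum of regret and payments for three kinds of platform, and for contexts that are fixed in advance (oblivious) or chosen as play unfolds (adaptive). With $N$ arms in dimension $d$, the rates are as follows, up to $\mathrm{poly}(N,d,\log T)$ factors.
\begin{center}
\begin{tabular}{lcc}
\toprule
Offers & Oblivious contexts & Adaptive contexts\\
\midrule
Personal (users are recognised) & $\sqrt T+w$ & $\sqrt T+w$\\
Anonymous (dealt at random) & $w^{1/4}\sqrt T+w$ & $\sqrt{wT}$\\
Posted (the same for everyone) & $\sqrt{wT}$ & $\sqrt{wT}$\\
\bottomrule
\end{tabular}
\end{center}
For $w=\sqrt T$, the first column reads $T^{1/2}$, $T^{5/8}$ and $T^{3/4}$. The middle entry is our main result. It is attained by a scheme that combines random vouchers with sales triggered by recent purchases. Second, we find how each rate depends on the budget. A platform that cannot recognise its users must spend order $w$ to avoid linear regret, even with two arms and no noise. Finally, the upper bounds assume nothing about how users time their purchases, and they extend to users with private attitudes to risk.

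\section{Problem Statement}\label{sec:problem}

There are $N\ge2$ arms with unknown attribute vectors $\mu_i\in\mathbb{R}^d$, where $d\ge2$ and $\|\mu_i\|_2\le1$. Agent $t\in[T]$ arrives in round $t$ with a context $\theta_t$, where $\|\theta_t\|_2\le1$. She buys exactly one arm, in some round of her \emph{window} $[t,t+w-1]$. She is \emph{present} from her arrival through the round in which she buys. The bound $w\in[T]$ on patience is known to the platform, and $w=1$ is the myopic case. We assume $T\ge32$. There are fewer than $2T$ rounds, and at most $k+w-1$ agents buy in any $k$ consecutive rounds.\\

\noindent\textbf{Feedback model:} When agent $t$ buys arm $i_t$, the platform observes $\theta_t$, $i_t$ and $y_t=\theta_t\cdot\mu_{i_t}+\eta_t$. The noise terms are independent, centred and $1$-sub-Gaussian. In round $s$ the platform displays the ridge estimates
\[
\est_i^s=(V_i^s)^{-1}\sum y_t\theta_t,\qquad V_i^s=I+\sum\theta_t\theta_t^{\top},
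\]
where the sums run over purchases of arm $i$ before round $s$. It cannot alter this display. We write $\|x\|_A=\sqrt{x^\top Ax}$.\\

\noindent\textbf{Payment model:} An \emph{offer} is a vector $p\in[0,\infty)^N$ with an expiry round. Unlike~\cite{at20}, we do not allow negative payments, since a common charge on all arms could then cancel any expense. In round $s$ the platform sees the number $n_s$ of agents present, but not their contexts, and hands each of them a finite list of offers. We consider three classes of scheme, each containing the next.
\begin{itemize}
\item A \emph{personal} scheme may address a list to any agent, identified by her arrival round.
\item An \emph{anonymous} scheme prepares $n_s$ lists, which are dealt to the agents present uniformly at random. This describes a platform that cannot tell a new visitor from a returning one.
\item A \emph{posted} scheme gives everyone the same offer, valid for the current round.
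\end{itemize}

\noindent\textbf{User choice and reward model:} After the offers are handed out, each agent present either waits or buys. A buyer picks an arm $i$ and one of her unexpired offers $p$ (or $p=0$) to maximise $\theta_t\cdot\est_i^s+p_i$, and she is paid $p_i$. Ties are broken arbitrarily. The decisions to wait are also arbitrary. They may be coordinated, and they may depend on the true attributes and on all contexts, rewards and offers so far. The agents see neither future noise nor the platform's private coins.

This covers \emph{rational} agents in particular. A rational agent knows the scheme and the law of the population, and observes her own context, her own offers and the public history. She maximises the expectation of the displayed value of her purchase, plus her payment, minus a private cost that depends on the purchase round.

Contexts are \emph{oblivious} if the whole sequence is fixed before play, and \emph{adaptive} if $\theta_t$ may depend on play before round $t$.\\

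\noindent\textbf{Learning objective:} The regret of agent $t$ is $\max_i\theta_t\cdot\mu_i-\theta_t\cdot\mu_{i_t}$. For a given scheme, let $R$ be the supremum of the expected total regret over all attributes, noise laws, contexts and waiting behaviours. Let $P$ be the same supremum for the total payment. The optimal loss of a class of schemes under a budget $B$ is
\[
\mathcal{L}(B)=\inf\{R+P:\ \text{schemes in the class with }P\le B\}.
\]

\section{Algorithms and Guarantees}\label{sec:algorithm}

Our results are expressed through two parameters:
\[
(\omega,B_0)=
\begin{cases}
(1,1)&\text{personal schemes, either kind of contexts},\\
(\sqrt w,w)&\text{anonymous schemes, oblivious contexts},\\
(w,w)&\text{anonymous schemes, adaptive contexts},\\
(w,w)&\text{posted schemes, either kind of contexts}.
\end{cases}
\]
The letters $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:main}
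Let $\Gamma=CN^2d^{3/2}\log^3(NT)$. In each of the four cases:
\begin{enumerate}
\item[(a)] Every scheme with $P\le cB_0$ has $R\ge cT$.
\item[(b)] If $B\ge\Gamma B_0$, then $c\,\Phi\le\mathcal{L}(B)\le\Gamma^2\Phi$, where
\[
\Phi=w+\sqrt{\omega T}+\frac{\omega T}{B}.
\]
\end{enumerate}
\end{theorem}

We start with the upper bound in the second case, whose idea is as follows. Suppose that the platform can afford to pay a fraction $\gamma$ of the agents and needs to reach one agent of a rare kind. If such agents buy one at a time, it can answer one of their purchases with a sale and catch a later one. If they buy in simultaneous groups of size $u$, it reacts too late and misses about $u/\gamma$ of them. But only one agent arrives per round, so a typical member of such a group has waited about $u$ rounds. Vouchers handed out at the affordable rate of $\gamma/w$ per agent and round then miss only about $w/(u\gamma)$ of them. The smaller of these two numbers is at most $\sqrt w/\gamma$.

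To use this idea we need to say which agents are worth reaching. Let
\[
\beta=1+\sqrt{d\log(1+T)+2\log(NT)}.
\]
By Theorem~2 of~\cite{abbasi11}, for each arm and with probability at least $1-\delta$, we have $\|\est_i^s-\mu_i\|_{V_i^s}\le1+\sqrt{\log\det V_i^s+2\log(1/\delta)}$ for all $s$. Hence the event
\[
\good=\{\|\est_i^s-\mu_i\|_{V_i^s}\le\beta\text{ for all }i,s\}
\]
has probability at least $1-1/T$.

We cut time into \emph{epochs}, in the manner of the rarely switching algorithm of~\cite{abbasi11}. Write $\bar\mu_i$ and $\bar V_i$ for the estimates and matrices in the first round of the current epoch. The epoch ends after the first round in which the sum of $\|\theta_t\|^2_{\bar V_{i_t}^{-1}}$ over its purchases reaches $1$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, each completed epoch at least doubles $\prod_i\det V_i^s$. This product never exceeds $(1+T)^{Nd}$, so the number of epochs is at most
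\[
J=1+Nd\log_2(1+T).
\]

Fix a power of two $\gamma\in[1/(2T),1]$. Let $\mathcal{D}=\{1,\frac12,\frac14,\dots,\gamma\}$ and $L=|\mathcal{D}|$.

\begin{definition}\label{def:class}
In a given epoch, the \emph{target} of a context $\theta$ is the first arm $j$ that maximises $\theta\cdot\bar\mu_j+3\beta\|\theta\|_{\bar V_j^{-1}}$. Its \emph{level} is the $\Delta\in\mathcal{D}$ with $\Delta/2<\|\theta\|_{\bar V_j^{-1}}\le\Delta$, or $0$ if there is none. Its \emph{class} is $(j,\Delta)$. The \emph{weight} of a set of agents is the sum of their levels.

For $\Delta\in\mathcal{D}$, the \emph{$(j,\Delta)$-coupon} pays $6\beta\Delta$ on arm $j$ and nothing on other arms. A purchase is a \emph{hit} if the buyer's only nonzero unexpired offer is the coupon of her own class.
\end{definition}

An enlarged confidence bonus is also used to size payments in~\cite{wang21}. The next lemma reduces our task to collecting hits.

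\begin{lemma}\label{lem:reduction}
On $\good$, the following hold.
\begin{enumerate}
\item[(a)] A buyer of level $\Delta$ who is paid $p$ has regret at most $2p+10\beta(\Delta+\gamma)$.
\item[(b)] An epoch ends no later than the round in which the squared levels of its hits add up to at least $4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a buyer in round $s$ with context $\theta$ and class $(j,\Delta)$. Put $v_i=\theta\cdot\est_i^s$ and $c_i=\beta\|\theta\|_{\bar V_i^{-1}}$. Since $V_i^s\succeq\bar V_i$, both $v_i$ and $\theta\cdot\bar\mu_i$ are within $c_i$ of $\theta\cdot\mu_i$. So for every arm $i$,
\begin{equation}\label{eq:chain}
\theta\cdot\mu_i\le v_i+c_i\le\theta\cdot\bar\mu_i+3c_i\le\theta\cdot\bar\mu_j+3c_j\le v_j+5c_j.
\end{equation}
If she buys arm $i$, then $v_j\le v_i+p$, and \eqref{eq:chain} gives $c_i\le p+5c_j$. Her regret is at most $(v_j+5c_j)-(v_i-c_i)\le2p+10c_j$. As $c_j\le\beta(\Delta+\gamma)$, this proves (a).

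If the purchase is a hit, then $v_j+6\beta\Delta>v_j+5c_j\ge v_i$ for all $i$, so she buys arm $j$. This adds more than $\Delta^2/4$ to the sum that ends the epoch, which proves (b).
\end{proof}

Let $W$ be the total weight of all agents, each level being taken in the epoch of purchase. An agent's regret is at most $2$, so Lemma~\ref{lem:reduction}(a) gives
\begin{equation}\label{eq:regret}
\E[\text{regret}]\le2\,\E[\text{payments}]+10\beta\big(\E[W\mathbf{1}_{\good}]+\gamma T\big)+2.
\end{equation}

Set $\epsilon=\gamma/(64N)$. For an integer $\lambda\ge1$, let $\nu_\lambda$ be the distribution that gives each $(j,\Delta)$-coupon probability $\epsilon/(\lambda\Delta)$ and otherwise gives the zero offer. These probabilities follow the inverse gap weighting of~\cite{abe99,foster20}. Since $\sum_{\Delta\in\mathcal{D}}1/\Delta\le2/\gamma$, a draw from $\nu_\lambda$ satisfies
\begin{equation}\label{eq:nu}
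\Prob(\text{nonzero})\le\frac1{32\lambda},\qquad\E[\text{amount}]\le\frac{\beta\gamma L}{\lambda}.
\end{equation}

Our scheme \Main{} is given in Algorithm~\ref{alg:main}. It cuts each epoch into \emph{stages} and holds at most one sale per stage. It is anonymous because the lists of a round are independent and identically distributed.

\begin{algorithm}[ht]
\SetKwFunction{StartStage}{StartStage}
\SetKwProg{myproc}{Procedure}{}{}
\textbf{Input:} $T$, $w$, $\gamma$. Set $u=\lceil\sqrt w\rceil$ and $H=4w+320(u+L)/\epsilon$.\\
\StartStage{}\\
\For{each round}{
Give each agent present an independent draw from $\nu_w$ that never expires (a \emph{voucher}).\\
If a sale is running, also give everyone its coupon, valid for this round.\\
\For{each buyer of the round, in lexicographic order of contexts}{
Let $(j,\Delta)$ be her class.\\
If $Q<K\le\min\{Q+\Delta,H\}$, run a sale of the $(j,\Delta)$-coupon in the next $w+\lceil\gamma T/\Delta\rceil$ rounds.\\
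$Q\leftarrow Q+\Delta$.\\
}
If the epoch ends or $Q\ge2H$, call \StartStage{}.\\
}
\myproc{\StartStage{}}{
Cancel any sale, set $Q\leftarrow0$, and secretly draw $K$ uniformly from $(0,2H)$.\\
}
\caption{\Main}\label{alg:main}
\end{algorithm}

Call a stage \emph{successful} if it is the last stage of its epoch, or if the squared levels of its hits add up to at least $4$.

\begin{lemma}\label{lem:stage}
Suppose that the contexts are oblivious. Conditionally on the history before it starts, each stage of Algorithm~\ref{alg:main} is successful with probability at least $1/32$.
\end{lemma}
\begin{proof}
Let the stage start in round $s_0$, and give every agent the class that her context has in the current epoch. By obliviousness, these classes are fixed under our conditioning. Let $t_1\le T$ be the first index such that agents $s_0,\dots,t_1$ have weight at least $H/2$. If there is none, then $Q$ stays below $H/2+w$ and the stage is the last of its epoch. Otherwise call agents $s_0,\dots,t_1$ the \emph{cohort}. Its weight is less than $H/2+1$.

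The whole cohort buys by round $t_1+w-1$, and at most $2w-2$ other agents buy in the stage by then. Hence, whatever the agents do,
\begin{equation}\label{eq:counter}
Q\le H/2+2w\le H\quad\text{through round }t_1+w-1.
\end{equation}
In particular, up to that round the stage can end only together with the epoch.

Draw in advance each agent's noise, her voucher for every round of her window, and any coins that the agents use. Denote all this by $\xi$. It is independent of $K$. Given $\xi$, all values $K>H$ produce the same run of the stage, with no sale. We call it the \emph{quiet run}. For $K\le H$, the actual run agrees with the quiet run through the round that triggers the sale. We show that, with probability at least $1/2$ over $\xi$, the stage is successful with probability at least $1/16$ over $K$.

\emph{Step 1: few agents have vouchers.} Call a cohort agent \emph{clean} if all $w$ of her draws are zero. By \eqref{eq:nu}, the other cohort agents have expected weight at most $H/32$. So with probability at least $3/4$ their weight is at most $H/8$.

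\emph{Step 2: waiting exposes agents to vouchers.} In the quiet run, go through the pairs $(t,s)$ such that cohort agent $t$ is present in round $s$ of the stage and all her earlier draws are zero. Order them by $s$, then by $t$. At each pair reveal her draw for round $s$. If it is nonzero, reveal her later draws as well. All of $\xi$ other than the cohort's draws is revealed at the outset. The next pair is then determined by what has been revealed, and the unrevealed draws remain independent with law $\nu_w$.

Let $\Delta_t$ be the level of agent $t$. Put $X_{t,s}=\Delta_t^2$ if her draw in round $s$ is the coupon of her class and her later draws are zero, and put $X_{t,s}=0$ otherwise. By \eqref{eq:nu}, the conditional mean of $X_{t,s}$ is at least $\epsilon\Delta_t/(2w)$. Stop when the sum of the $X_{t,s}$ reaches $4$. The stopped sum is at most $5$, so
\[
\E\sum_{\text{visited pairs }(t,s)}\Delta_t\le\frac{10w}{\epsilon}.
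\]
With probability at least $3/4$, the sum on the left is therefore at most $40w/\epsilon$.

The bounds of Steps 1 and 2 hold together with probability at least $1/2$. Fix such a $\xi$. If the quiet run is successful, then the stage is successful whenever $K>H$, and we are done. So suppose it is not. By \eqref{eq:counter}, the whole cohort then buys within the stage in the quiet run. Each nonzero $X_{t,s}$ gives a distinct hit in that run, so their sum stays below $4$ and all pairs are visited.

Call agent $t$ \emph{prompt} if she buys before round $t+u$ in the quiet run. A clean agent who is not prompt occurs in at least $u$ pairs. Such agents therefore have weight at most $40w/(\epsilon u)\le40u/\epsilon\le H/8$. It follows that the clean prompt agents have weight at least $H/2-H/8-H/8=H/4$.

\emph{Step 3: many prompt agents have successors.} Fix a class $(j,\Delta)$ with $\Delta\in\mathcal{D}$. Number its clean prompt agents $1,\dots,M$ so that their purchase rounds in the quiet run are $\sigma_1\le\dots\le\sigma_M$. At most $u$ prompt agents buy in one round, so $\sigma_{k+u}>\sigma_k$. Put $m=u+4/\Delta^2$, and call the $k$-th agent \emph{good} if
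\[
k+m\le M\qquad\text{and}\qquad\sigma_{k+m}-\sigma_k\le\gamma T/\Delta.
\]
Telescoping gives $\sum_{k\le M-m}(\sigma_{k+m}-\sigma_k)\le2mT$. So at most $m+2m\Delta/\gamma\le3m\Delta/\gamma$ of the $M$ agents are not good. Over all classes, the weight of these agents is at most
\[
\sum_{j=1}^N\sum_{\Delta\in\mathcal{D}}\frac{3(u\Delta^2+4)}{\gamma}\le\frac{N(4u+12L)}{\gamma}\le\frac H8.
\]
Hence the good agents have weight at least $H/8$.

\emph{Step 4: a sale triggered by a good agent succeeds.} In the quiet run, each good agent moves $Q$ across an interval whose length is her level. These intervals are disjoint, and by \eqref{eq:counter} they lie in $[0,H]$. So with probability at least $1/16$ over $K$, a good agent triggers the sale. Say she is the $k$-th agent of class $(j,\Delta)$.

The actual run agrees with the quiet run through round $\sigma_k$, so the agents numbered $k+u+1,\dots,k+m$ have not yet bought. Their arrival rounds and contexts do not depend on the sale, and they all arrive by round $\sigma_{k+m}\le\sigma_k+\gamma T/\Delta$. However they react to the sale, they must buy before it runs out, and also by round $t_1+w-1$. If the epoch ends before they have all bought, the stage is its last. Otherwise, being clean, they give $4/\Delta^2$ hits of level $\Delta$. In both cases the stage is successful.
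\end{proof}

\begin{theorem}\label{thm:anonymous}
For oblivious contexts, \Main{} satisfies
\[
P\le C\beta J(\gamma T+w),\qquad
R\le C\beta J\Big(\gamma T+w+\frac{N(\sqrt w+L)}{\gamma}\Big).
\]
\end{theorem}
\begin{proof}
On $\good$, Lemma~\ref{lem:reduction}(b) shows that a successful stage is the last of its epoch, so there are at most $J$ of them. Off $\good$ there are at most $2T$. By Lemma~\ref{lem:stage}, the expected number of stages is at most $32(J+2)$.

At most $2w+\gamma T/\Delta$ agents buy during a sale of level $\Delta$, so the sale costs at most $6\beta(2w+\gamma T)$. There are at most $Tw$ voucher draws, which by \eqref{eq:nu} cost at most $\beta\gamma LT$ in expectation. As $L\le CJ$, this bounds $P$. The buyers of a stage have weight at most $2H+w$, so $\E W\le32(J+2)(2H+w)$. The bound on $R$ follows from \eqref{eq:regret}.
\end{proof}

\begin{remark}
The conclusion of~\cite{at20} also suggests displaying variances to risk-averse users. Suppose that a buyer values arm $i$ at $\theta_t\cdot\est_i^s-\rho_t\|\theta_t\|_{(V_i^s)^{-1}}$, where $\rho_t$ is private and $|\rho_t|\le\rho$. The proof of Lemma~\ref{lem:reduction} needs only that her value for arm $i$ be within $c_i$ of the truth. So all our upper bounds hold for such users once $\beta$ is replaced by $\beta+\rho$.
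\end{remark}

\subsection{Other Payment Schemes and Lower Bounds}

Two simpler schemes give the remaining upper bounds. The personal scheme \Welcome{} gives each agent a single draw from $\nu_1$ on arrival, and this offer never expires. The posted scheme \RandomSales{} makes one draw from $\nu_w$ in each round $t\le T$. A nonzero draw is posted in rounds $t,\dots,t+w-1$, unless a later nonzero draw replaces it.

\begin{theorem}\label{thm:simple}
Let $\lambda=1$ for \Welcome{} and $\lambda=w$ for \RandomSales. Even for adaptive contexts,
\[
P\le2\beta L\gamma T,\qquad R\le C\beta J\Big(\gamma T+w+\frac{N\lambda}{\gamma}\Big).
\]
\end{theorem}
\begin{proof}
Each draw is used by at most $2\lambda$ agents, so \eqref{eq:nu} bounds $P$.

Condition on the history before an epoch that starts in round $s_0$. Give each agent $t\ge s_0$ her class in this epoch, and let $\Delta_t$ be her level. Put $X_t=\Delta_t^2$ if the draw of round $t$ is the coupon of her class and no nonzero draw occurs in the next $\lambda-1$ rounds. Put $X_t=0$ otherwise. If $X_t>0$, that coupon is her only nonzero offer throughout her window, so any purchase she makes in this epoch is a hit.

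Let $I_t$ be the indicator that $\sum_{t'=s_0}^{t-\lambda}X_{t'}<4$. Both $I_t$ and the class of agent $t$ are determined before the draw of round $t$. Indices with $X_t>0$ are at least $\lambda$ apart, so $\sum_tI_tX_t\le5$. By \eqref{eq:nu},
\[
5\ge\E\sum_tI_tX_t\ge\frac{\epsilon}{2\lambda}\,\E\sum_tI_t\Delta_t.
\]
If $I_t=0$, then on $\good$ the epoch is over before round $t+w$, by Lemma~\ref{lem:reduction}(b). So on $\good$, at most $2w$ agents buy in the epoch other than those with $t\ge s_0$ and $I_t=1$. Summing over epochs gives $\E[W\mathbf{1}_{\good}]\le J(10\lambda/\epsilon+2w)$, and we apply \eqref{eq:regret}.
\end{proof}

We now show that no scheme improves on these rates.

\begin{theorem}\label{thm:lower}
In each of the four cases, every scheme satisfies the following.
\begin{enumerate}
\item[(i)] $R\ge w/2$.
\item[(ii)] If $P\le cT$, then $R\ge c\min\{T,\omega T/P\}$.
\item[(iii)] If $P\le cB_0$, then $R\ge cT$.
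\end{enumerate}
For each bound there is also a population of rational agents for which the expected regret is this large in every Bayes--Nash equilibrium.
\end{theorem}
\begin{proof}
We use two coordinates and no noise, and we set $\mu_i=0$ for $i\ge3$. When we say that an agent buys in a specified round, her rational counterpart has infinite cost for every other round.

For (i), let the first $w$ agents have context $(1,0)$ and buy in round $w$. Let one of $\mu_1,\mu_2$, chosen at random, be $(1,0)$ and the other be $0$. No reward is seen before these purchases, so their expected regret is at least $w/2$.

For (ii) and (iii) we may assume $w\le T/16$. Otherwise we use windows of length $\lfloor T/16\rfloor$, which changes $\omega$ and $B_0$ by constant factors. Our populations are random, and averaging gives the same bounds for fixed context sequences in the oblivious cases.

\emph{The population.} Let $\mu_1=(\frac12,0)$ and $\mu_2=(0,1)$. Choose a probability $q$ and an integer $u\ge1$ with $2u-1\le w$. Put $M=\lfloor T/(4u)\rfloor$, so that $M\ge4$ and $uM\ge T/8$. Cut the last $2uM$ of the rounds $1,\dots,T$ into $M$ \emph{blocks} of length $2u$. There are three kinds of agent.
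\begin{itemize}
\item Every odd round brings a \emph{hunter}, who has context $0$ and a window of length $w$.
\item Every even round before the blocks brings a \emph{regular}, who has context $(1,0)$ and buys at once.
\item Every even round in a block brings a \emph{shopper}. The $u$ shoppers of a block all buy in its last even round.
\end{itemize}
Some blocks are \emph{eligible}; unless stated otherwise, all are. The $k$-th eligible block is \emph{live} if the $k$-th of a sequence of independent coins of bias $q$ shows heads. The shoppers of a live block have context $\theta^*=(\frac45,\frac35)$. All other shoppers have context $0$.

Call an offer \emph{big} if it pays at least $1/10$ on some arm. A block is \emph{touched} if one of its shoppers is handed a big offer. Let $Z$ be the number of touched eligible blocks. A hunter becomes \emph{marked} when she is handed a big offer or buys before the last round of her window. Let $Y$ be the number of hunters who are ever marked.

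\emph{Step 1: marked hunters are expensive.} We claim that
\begin{equation}\label{eq:marked}
\E Y\le20P.
\end{equation}
This is clear if each hunter buys at her first big offer, and in her last round if none comes. That behaviour suffices for the bounds on $R$.

For the statement on equilibria, let a hunter bear a cost of $1/20$ if she buys before her last round. In a given equilibrium, let $A_1$ be the event that she is handed a big offer, and $A_2$ the event that she buys early without having been handed one. She could deviate as follows: buy at once at the first big offer, and replace any early purchase made without a big offer by waiting until the last round. This earns at least $1/20$ on $A_1$ and at least $0$ on $A_2$, and it changes nothing elsewhere. So her equilibrium utility $U$ satisfies $\E[U\mathbf{1}_{A_1\cup A_2}]\ge\Prob(A_1)/20$. Her payment is nonnegative and at least $U+\mathbf{1}_{A_2}/20$. Its expectation is thus at least $\Prob(A_1\cup A_2)/20$, which gives \eqref{eq:marked}.

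\emph{Step 2: few touched blocks imply large regret.} There are at least $T/8$ regulars. If none buys arm $1$, the regret is at least $T/16$. Otherwise $V_1^s\succeq\operatorname{diag}(2,1)$ during the blocks. Since $\est_1^s-\mu_1=-(V_1^s)^{-1}\mu_1$,
\[
\theta^*\cdot\est_1^s\ge\tfrac25-\|\theta^*\|_{(V_1^s)^{-1}}\|\mu_1\|_{(V_1^s)^{-1}}
\ge\tfrac25-\sqrt{\tfrac{17}{25}\cdot\tfrac18}>\tfrac1{10}.
\]
All other estimates stay at $0$ until a live shopper buys arm $2$. So if no live block is touched, every live shopper buys arm $1$ and has regret $\frac35-\frac25=\frac15$. Thus, if no live block is touched,
\begin{equation}\label{eq:stuck}
\text{regret}\ge\min\Big\{\frac T{16},\ \frac u5\cdot\#\{\text{live blocks}\}\Big\}.
\end{equation}

The shoppers of a block receive all their offers before any of them buys. Until then, the block's coin affects nothing that the platform or another agent sees. So the $k$-th coin is independent of the event that the $k$-th eligible block exists and is touched. Hence the expected number of touched live blocks is $q\,\E Z$.

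In Step 3 we choose $u\le\omega$ so that the following hold for every $q\le1/2$, with an absolute constant $C_1$:
\begin{equation}\label{eq:goal}
\E Z\le C_1P/\omega,\qquad\Prob(\text{at least }M/2\text{ blocks are eligible})\ge7/8.
\end{equation}
Given this, take $q=\min\{1/2,\omega/(8C_1P)\}$. Some live block is touched with probability at most $1/8$. For $P\le cT$ we have $qM\ge2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, so with that probability the first $\lceil M/2\rceil$ coins show at least $qM/4$ heads. By \eqref{eq:stuck}, the regret is at least $qT/160$ with probability at least $\frac12-\frac18-\frac18=\frac14$. This proves (ii).

\emph{Step 3: proof of \eqref{eq:goal}.} For \emph{personal} schemes take $u=1$, so that shoppers buy on arrival. The shopper of a touched block that is not live has context $0$ and collects at least $1/10$. So $(1-q)\E Z\le10P$, and $\E Z\le20P$. This covers all four cases when $w=1$, and we now assume $w\ge2$.

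Each round of a block lies in the windows of at least $\lfloor w/2\rfloor\ge w/3$ hunters. Call the round \emph{crowded} if at least $w/6$ of them are still unmarked at its start. Those hunters are present. Call the round \emph{costly} if at least $w/6$ of them are marked at some time. A round that is not crowded is costly. A window meets at most $w/(2u)+2\le3w/u$ blocks, so double counting gives
\begin{equation}\label{eq:costly}
\#\{\text{blocks that contain a costly round}\}\le18Y/u.
\end{equation}
Under an anonymous scheme, all agents present in a round have the same conditional probability of being handed a big offer. In a crowded round they include at most $u$ shoppers and at least $w/6$ unmarked hunters. Each hunter becomes marked at most once, so
\begin{equation}\label{eq:crowded}
\E\,\#\{\text{blocks touched in a crowded round}\}\le\frac{6u}{w}\,\E Y.
\end{equation}

For \emph{posted} schemes take $u=\lceil w/2\rceil$. A round with a big offer is costly, so \eqref{eq:marked} and \eqref{eq:costly} give $\E Z\le720P/w$.

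For \emph{anonymous schemes and oblivious contexts} take $u=\lfloor\sqrt w\rfloor$. By \eqref{eq:marked}, \eqref{eq:costly} and \eqref{eq:crowded},
\[
\E Z\le\Big(\frac{18}{u}+\frac{6u}{w}\Big)\E Y\le\frac{840P}{\sqrt w}.
\]

For \emph{anonymous schemes and adaptive contexts} take $u=1$, and make a block eligible exactly when its shopper arrives in a crowded round. This is determined by earlier rounds. By \eqref{eq:crowded}, $\E Z\le120P/w$. By \eqref{eq:costly}, at most $360P$ blocks are ineligible in expectation. For $P\le cT$, Markov's inequality gives the second part of \eqref{eq:goal}.

\emph{Step 4: proof of (iii).} For personal schemes, and for $w=1$, it follows from (ii). For any anonymous scheme with $w\ge2$, take $u=1$ and $q=1$, with all blocks eligible. Some round of a block fails to be crowded with probability at most $\Prob(Y\ge w/6)\le120P/w$. By \eqref{eq:crowded}, some block is touched in a crowded round with probability at most $120P/w$. If $P\le w/480$, then with probability at least $1/2$ no block is touched, and \eqref{eq:stuck} gives regret at least $T/40$.
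\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Theorem~\ref{thm:lower}(iii). For (b), Theorems~\ref{thm:anonymous} and~\ref{thm:simple} give, in each case, a scheme with
\[
P\le\tfrac\Gamma2(\gamma T+B_0),\qquad R\le\tfrac\Gamma2(\gamma T+w+\omega/\gamma).
\]
Here \RandomSales{} also serves as the anonymous scheme for adaptive contexts. Let $\gamma$ be the largest power of two that is at most $\min\{\sqrt{\omega/T},B/(\Gamma T)\}$. This minimum lies in $[1/T,1]$, so $\gamma$ is admissible. Then $P\le B$ and $R+P\le\Gamma^2\Phi$.

For the lower bound, note that $\Phi\le3T$, because $B\ge B_0\ge\omega$. So we may assume $P\le cT$. Theorem~\ref{thm:lower}(ii) then gives $R\ge c\,\omega T/B$ and $R+P\ge c\sqrt{\omega T}$, and part (i) gives $R\ge w/2$.
\end{proof}

In Theorem~\ref{thm:lower}, some agents would wait even if no payment were coming. Suppose instead that all agents are known to be rational and to wait only for payments. The platform can then withhold all offers whenever $n_s>1$, which makes waiting pointless. This resembles the threat used against finitely many buyers in~\cite{bagnoli89}, and like such threats it depends on detecting a single deviation~\cite{levine95}. We finish by showing that the budget threshold returns when the platform cannot do so.

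Consider the \emph{hidden queue} variant. At most one agent arrives per round, and nobody sees who is waiting. In each round the platform chooses a distribution over lists of offers, from which each agent present draws privately and independently. Both \Main{} and \RandomSales{} have this form. Their guarantees are unchanged, since a missing agent can be treated as one of level $0$.

\begin{lemma}\label{lem:hidden}
In the hidden queue variant, let $C\log T\le w\le T/16$. There is a population of rational agents, all of whom would buy on arrival in the absence of payments, with the following property. Under any scheme, every Bayes--Nash equilibrium with expected payments at most $cw$ has expected regret at least $cT$.
\end{lemma}
\begin{proof}
Use the population above with $u=q=1$ and two changes. Each hunter shows up independently with probability $1/2$. Her cost is $0$ if she buys on arrival and $1/T$ otherwise. Let $\pi_s$ be the probability that a list drawn in round $s$ contains a big offer. Let $\Pi$ be the sum of $\pi_s$ over all block rounds, and $\Pi_h$ the part of this sum that falls in the window of hunter $h$.

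Hunter $h$ could wait for her first big offer. Until she buys, play is then the same as if she were absent. So, given that she shows up, her expected payment in equilibrium is at least
\[
\tfrac1{10}\,\E[1-e^{-\Pi_h}\mid h\text{ absent}]-\tfrac1T
\ \ge\ \tfrac1{20}\,\E[\min\{1,\Pi_h\}\mid h\text{ absent}]-\tfrac1T.
\]
She is equally likely to show up or be absent. Summing over hunters gives
\[
\E[\text{payments}]+1\ge\tfrac1{20}\,\E\sum_{h\text{ absent}}\min\{1,\Pi_h\}.
\]
By Hoeffding's inequality, with probability at least $1-Te^{-w/24}$ every block round lies in the windows of at least $w/12$ absent hunters. Also $\min\{1,\Pi_h\}\ge(\Pi_h/\Pi)\min\{1,\Pi\}$ when $\Pi>0$. Therefore
\[
\E[\text{payments}]+1\ge\frac{w}{240}\Big(\E\min\{1,\Pi\}-Te^{-w/24}\Big).
\]
For suitable $c$ and $C$, this gives $\E\min\{1,\Pi\}\le1/4$.

The expected number of touches in rounds in which the running sum of $\pi_s$ is still below $1$ is at most $\E\min\{1,\Pi\}$. The same bound holds for $\Prob(\Pi\ge1)$. So no block is touched with probability at least $1/2$, and \eqref{eq:stuck} applies.
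\end{proof}

\section{Conclusion}

We determined the cost of incentivised exploration in linear contextual bandits when users choose the time of purchase. When the budget is the binding constraint and lies above its threshold, the optimal product of regret and payments is $T$ for personal offers and $wT$ for posted payments. For anonymous offers it is $\sqrt w\,T$ with oblivious contexts and $wT$ with adaptive ones. Several questions remain.
\begin{itemize}
\item Our bounds match in $T$, $w$ and $B$ up to logarithms, but not in $N$ and $d$.
\item The schemes need a bound on patience. We do not know what it costs to learn this bound from the purchases.
\item In the hidden queue variant, with rational agents who wait only for payments, Lemma~\ref{lem:hidden} and Theorem~\ref{thm:anonymous} locate the budget threshold. They leave open whether the factor $w^{1/4}$ is needed for this narrower population.
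\item We require every agent to buy, and regret does not count her cost of waiting. A model in which agents can leave, or in which delay enters social welfare, may favour different schemes.
\end{itemize}

\end{document}
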